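# THE SHARPEST REFINEMENT OF THE LIMITING SUBDIFFERENTIAL CALCULUS FOR DEFINABLE LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A multiplier rule for a nonsmooth problem is usually obtained in two steps. One attaches to each function $f$ and point $x$ a set $\partial f(x)$ of subgradients, which contains $0$ at a local minimum (Fermat's rule). One then distributes this condition over the data by the sum rule $\partial(f+g)\subset\partial f+\partial g$. The smaller the sets, the more non-optimal points are rejected. Clarke's generalized gradient [2] obeys both rules, and so does the smaller limiting subdifferential $\partial_L$ of Mordukhovich [6]. The still smaller Fréchet subdifferential does not obey the sum rule.

Ioffe [4] proved that $\partial_L$ is the smallest subdifferential that obeys these rules, agrees with the usual one on convex functions, and is upper semicontinuous in $x$. A necessary condition at a single point does not need the last requirement. Michel and Penot [5] and Treiman [10] dropped it, and obtained sets that can be smaller than $\partial_Lf(x)$. The minimality theorems known to us concern upper semicontinuous operators or closures of graphs (see also Voisei [12]). They leave open how far $\partial_L$ can be reduced, and whether the reduction has a unique end.

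A different line of work is represented by Oniki [8]. To decide whether a concave program has Lagrange multipliers, he differentiated the directional derivative repeatedly, removing a subspace each time, until a separation argument applied. Iterated derivatives of this kind also underlie Nesterov's lexicographic differentiation [7] and the directed subdifferential studied by Baier, Farkhi and Roshchina [1]. Closest to the present paper, Gfrerer [3] showed, for smooth problems with a set constraint and under a constraint qualification, that multipliers can be found among the regular normals to iterated tangent cones. One may ask whether these higher derivatives are only a device of proof, or whether every calculus must account for them.

We answer both questions for locally Lipschitz functions on finite dimensional spaces that are definable in an o-minimal structure, for example the semialgebraic ones. Let $\partial_If(x)$ be the set of linear minorants of the iterated directional derivatives of $f$ at $x$. By a *calculus* we mean an operator contained in $\partial_L$ that obeys Fermat's rule and the sum rule and is not enlarged by adding an idle variable. No continuity, closedness or convexity is assumed.

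Section III shows that $\partial_I$ is a calculus and obeys a chain rule (Theorem 1). The proof adapts the recursion of Oniki and Gfrerer. Section IV contains the main result: **every calculus contains $\partial_I$** (Theorem 2). Thus a least calculus exists, and Oniki's derivatives determine it. Derivatives of arbitrarily high order are needed as the dimension grows. Some restriction on the functions is necessary, since there is no least calculus on all locally Lipschitz functions.

Section V adds the envelope rule, which identifies subgradients of an optimal value with shadow prices. If this rule is required for calm solutions, the least calculus is the closure of $\partial_I$ at each point. If it is required for continuous solutions, $\partial_L$ is the only calculus (Theorem 3).

## II. Preliminaries: The Derived Functions of a Tame Function

**1.** We write $|\cdot|$ for the Euclidean norm and $r^+=\max\{r,0\}$. All problems are stated as minimum problems.

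Fix an o-minimal structure on the real field. The reader may take "definable" to mean "semialgebraic." We use the following standard facts [11].

(O1) Sets and functions described by first-order formulas in definable data are definable. This covers suprema, limits, derivatives and distances.

(O2) A definable function on $(0,1)$ is $C^1$ and monotone on some interval $(0,\varepsilon]$.

(O3) A definable function on an open set is $C^1$ on a dense open subset.

(O4) From a definable family of nonempty sets one can choose elements definably.

A map $\mathbb R^n\to\mathbb R^m$ is called *tame* if it is definable and locally Lipschitz. A definable $L$-Lipschitz function $f$ on a set $A$ has the tame $L$-Lipschitz extension $\inf_{u\in A}[f(u)+L|x-u|]$.

The Fréchet subdifferential $\partial_Ff(x)$ consists of the vectors $v$ such that $f(x+\xi)\ge f(x)+v\cdot\xi+o(|\xi|)$. The limiting subdifferential $\partial_Lf(x)$ consists of the limits of vectors $v_i\in\partial_Ff(x_i)$ with $x_i\to x$. On locally Lipschitz functions, $\partial_L$ has closed graph, obeys Fermat's rule and the sum rule, and reduces to the usual subdifferential for convex functions [9, Chapters 8–10].

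**2.** Let $H$ be tame. By (O2) the limit

$$dH(x;\xi)=\lim_{\varepsilon\downarrow0}\frac{H(x+\varepsilon\xi)-H(x)}{\varepsilon}\tag{1}$$

exists. The quotients are uniformly Lipschitz on bounded sets, so the convergence is uniform on such sets. The map $dH(x;\cdot)$ is tame, positively homogeneous and globally Lipschitz. For tame real functions $f$ and $g$ it follows that

$$\partial_Ff(x)=\{v:\ v\cdot\xi\le df(x;\xi)\ \text{for all }\xi\},\tag{2}$$

$$d(g\circ H)(x;\xi)=dg(H(x);dH(x;\xi)).\tag{3}$$

As in [8], put $d^1H=dH$, and let $d^kH(x,\xi^1,\dots,\xi^{k-1};\cdot)$ be the directional derivative of $d^{k-1}H(x,\xi^1,\dots,\xi^{k-2};\cdot)$ at $\xi^{k-1}$. We call it a *derived map* of $H$ at $x$, of order $k$. Define

$$\partial_If(x)=\{v:\ \text{some derived function }F\text{ of }f\text{ at }x\text{ satisfies }F(\xi)\ge v\cdot\xi\text{ for all }\xi\},\tag{4}$$

$$\partial_Tf(x)=\partial_L\big(df(x;\cdot)\big)(0).\tag{5}$$

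The set (5) is the counterpart, for directionally differentiable functions, of Treiman's linear generalized gradient [10]. We use only the definition (5). By (2),

$$\partial_FF(\xi)\subset\partial_If(x)\quad\text{for every derived function }F\text{ of }f\text{ at }x\text{ and every }\xi.\tag{6}$$

For a positively homogeneous tame map $K$, let

$$\Lambda(K)=\{\lambda:\ K(\xi+s\lambda)=K(\xi)+sK(\lambda)\ \text{for all }\xi\text{ and all real }s\}.$$

This is a subspace on which $K$ is linear. The next lemma is known in several forms ([8, Lemma 1], [7], [3, Lemma 5]).

**LEMMA 1:** Let $K'=dK(\xi;\cdot)$. Then $\Lambda(K')\supset\Lambda(K)+\mathbb R\xi$, and $K'$ agrees with $K$ on $\Lambda(K)$ and at $\xi$. If $\xi\in\Lambda(K)$, then $K'=K$.

Proof: The assertions involving $\Lambda(K)$ follow directly from (1). With $\varepsilon'=\varepsilon/(1+\varepsilon s)$, homogeneity gives

$$\frac{K(\xi+\varepsilon(\zeta+s\xi))-K(\xi)}{\varepsilon}=\frac{K(\xi+\varepsilon'\zeta)-K(\xi)}{\varepsilon'}+sK(\xi).$$

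Hence $K'(\zeta+s\xi)=K'(\zeta)+sK(\xi)$, which gives the rest. (QED)

In particular, on $\mathbb R^n$ every derived map occurs with order at most $n+1$.

**LEMMA 2:** For tame $f$,

$$\partial_Ff(x)\subset\partial_If(x)\subset\operatorname{cl}\partial_If(x)=\partial_Tf(x)\subset\partial_Lf(x).$$

Proof: Put $F=df(x;\cdot)$. We first show (compare [9, Proposition 6.27]) that

$$\partial_LF(\xi)\subset\partial_Lf(x)\quad\text{for all }\xi.\tag{7}$$

Since the right side is closed, it suffices to consider $v\in\partial_FF(\xi)$. For $\delta>0$, the function $F(\zeta)-v\cdot\zeta+\delta|\zeta-\xi|$ has a strict local minimum at $\xi$. Replace $F$ by the quotient in (1). By uniform convergence, the resulting functions have local minimum points $\zeta_\varepsilon\to\xi$. Fermat's rule and the sum rule show that $\partial_Lf(x+\varepsilon\zeta_\varepsilon)$ has an element within $\delta$ of $v$. Letting $\varepsilon$ and then $\delta$ tend to $0$ proves (7).

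Now (7) gives $\partial_Tf(x)\subset\partial_Lf(x)$. Applied to $F=dF(0;\cdot)$ and then to successive derived functions, it gives $\partial_If(x)\subset\partial_Tf(x)$. The closed set $\partial_Tf(x)$ lies in $\operatorname{cl}\partial_If(x)$ by (6). The first inclusion of the lemma follows from (2). (QED)

## III. Subdifferential Calculi

**1.** We study the following class of operators.

**CALCULUS:** A calculus $\partial$ assigns a set $\partial f(x)\subset\mathbb R^n$ to every tame $f:\mathbb R^n\to\mathbb R$ and every $x\in\mathbb R^n$, for all $n$, in such a way that:

(C1) $\partial f(x)\subset\partial_Lf(x)$;

(C2) $0\in\partial f(x)$ if $x$ is a local minimum point of $f$;

(C3) $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$;

(C4) if $F(x,u)=f(x)$ identically, then $\partial F(x,u)\subset\partial f(x)\times\{0\}$.

The operator $\partial_L$ is a calculus. So is $\partial_T$, by Lemma 2 and the rules for $\partial_L$ applied to directional derivatives. Both are defined through limits of subgradients. The following theorem shows that such limits can be dispensed with.

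**THEOREM 1:** If $H:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$ are tame, then

$$\partial_I(g\circ H)(x)\subset\bigcup_{y\in\partial_Ig(H(x))}\partial_I(y\cdot H)(x).\tag{8}$$

Moreover, $\partial_I$ is a calculus.

Proof: (i) Let $v\in\partial_I(g\circ H)(x)$. By (3) there are a derived function $G$ of $g$ at $H(x)$ and a derived map $K$ of $H$ at $x$ such that

$$q(\xi):=G(K(\xi))-v\cdot\xi\ge0\quad\text{for all }\xi.\tag{9}$$

Among all such pairs, choose one for which the subspace

$$\Lambda=\{\lambda\in\Lambda(K):K(\lambda)\in\Lambda(G)\}$$

has the largest dimension. On $\Lambda$ the function $q$ is linear and nonnegative, hence zero.

Suppose that $q(\xi)=0$ for some $\xi\notin\Lambda$. Then $dq(\xi;\cdot)\ge0$, so the pair $dG(K(\xi);\cdot)$, $dK(\xi;\cdot)$ also satisfies (9). By Lemma 1 its subspace contains $\Lambda+\mathbb R\xi$, contrary to maximality. By compactness and homogeneity, there is therefore $\kappa>0$ with $q(\xi)\ge\kappa|\xi|$ on $\Lambda^\perp$.

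(ii) For $u\in\mathbb R^m$ put

$$\varphi(u)=\min_\xi\,[G(K(\xi)+u)-v\cdot\xi].$$

The bracket is invariant under translation of $\xi$ by $\Lambda$, coercive on $\Lambda^\perp$, and uniformly Lipschitz in $u$. So the minimum is attained and $\varphi$ is Lipschitz. By Rademacher's theorem we may choose $u$ at which $y=\nabla\varphi(u)$ exists. Let $\xi$ attain the minimum for this $u$.

For all $w$,

$$G(K(\xi)+u+w)-G(K(\xi)+u)\ge\varphi(u+w)-\varphi(u).$$

Hence $y\in\partial_FG(K(\xi)+u)$, and $y\in\partial_Ig(H(x))$ by (6). For all $\zeta$,

$$\varphi(u+K(\xi)-K(\zeta))\le G(K(\xi)+u)-v\cdot\zeta=\varphi(u)-v\cdot(\zeta-\xi).$$

Expanding the left side at $u$ gives $v\in\partial_F(y\cdot K)(\xi)$. Since $y\cdot K$ is a derived function of $y\cdot H$, (6) proves (8).

(iii) Lemma 2 gives (C1) and (C2). If $g(x_1,x_2)=f_1(x_1)+f_2(x_2)$, every derived function of $g$ splits in the same way, so $\partial_Ig\subset\partial_If_1\times\partial_If_2$. This gives (C4). Together with (8) for $H(x)=(x,x)$, it gives (C3). (QED)

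The proof uses tameness only for the existence of the derived maps. It therefore applies to all locally Lipschitz maps that are lexicographically smooth in the sense of [7].

**Corollary:** Let $\bar x$ locally minimize $f$ subject to $g=(g_1,\dots,g_m)\le0$, where $f$ and $g$ are tame. Then there are a nonzero $(y_0,y)\ge0$ with $y\cdot g(\bar x)=0$, an integer $k\le n+1$, and directions $\xi^1,\dots,\xi^{k-1}$ such that

$$y_0\,d^kf(\bar x,\xi^1,\dots,\xi^{k-1};\xi)+y\cdot d^kg(\bar x,\xi^1,\dots,\xi^{k-1};\xi)\ge0\quad\text{for all }\xi.\tag{10}$$

If $\bar x$ locally minimizes $f+M\sum g_j^+$ for some $M\ge0$, one may take $y_0=1$.

Proof: Apply (C2) and (8) with $H=(f-f(\bar x),g)$ and the convex outer function $\max_{j\ge0}u_j$, respectively $u_0+M\sum_{j\ge1}u_j^+$. (QED)

Up to the sign convention, (10) with $y_0=1$ has the form of Oniki's inequality (65), with no concavity assumed.

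**2.** Let $f$ be tame and concave, with superdifferential $A$ at $x$. Then $df(x;\xi)=\min_{v\in A}v\cdot\xi$. Each further differentiation replaces the current set by its face on which the chosen direction is minimized. A minimum of this kind has a linear minorant only if the face is a single point. The points that can be reached in this way are exactly the extreme points. Hence

$$\partial_If(x)=\operatorname{ext}A.\tag{11}$$

Consider, for example,

$$f(x)=-\max\Big\{|x_3|,\ \sqrt{x_1^2+x_2^2}-x_1\Big\}.\tag{12}$$

At $x=0$ the set $A$ is the convex hull of $\pm(0,0,1)$ and the circle $(v_1-1)^2+v_2^2=1$, $v_3=0$. Every point of this circle except $0$ is extreme. Thus $0\in\partial_Tf(0)\setminus\partial_If(0)$. The origin is not a local minimum point, and $\partial_I$ detects this, whereas $\partial_T$ and $\partial_L$ do not.

Next consider

$$f(x)=x_1-\max\{-x_2^2,\ \min\{x_1,x_2^2\}\}.\tag{13}$$

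Here $\partial_Tf(0)=\{(1,0)\}$. But $f$ vanishes where $|x_1|<x_2^2$, so $0\in\partial_Lf(0)$. The three calculi are therefore distinct.

## IV. The Least Calculus

**1.** Of the four axioms, only (C2) asserts that a vector is a subgradient. To force a given element of $\partial_If(x)$ into $\partial f(x)$, we construct a minimum problem in additional variables whose optimality condition can be met in no other way. This requires estimates on regions where successive increments have widely separated sizes.

A *gauge* is a definable, continuous, strictly increasing function $\beta:[0,1]\to[0,1]$ with $\beta(s)\le s/2$. Put

$$U_\beta=\{\mu\in\mathbb R^k:\ 0<\mu_i\le\beta(\mu_{i+1}),\ i=1,\dots,k\},\qquad\mu_{k+1}:=1.\tag{14}$$

A property holds *eventually* if it holds on some $U_\beta$. The minimum of two gauges is a gauge, so finitely many such properties eventually hold together. Note that $U_{\beta/2}\subset\operatorname{int}U_\beta$, and that a line parallel to a coordinate axis meets $U_\beta$ in an interval.

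A *modulus* is a definable continuous function $\eta$ on some $[0,\varepsilon]$, with $\eta(0)=0$, which is $C^1$ with $\eta'>0$ on $(0,\varepsilon]$. Sums and positive multiples of moduli are moduli. Every modulus satisfies

$$s\eta'(s)\to0\quad\text{as }s\downarrow0.\tag{15}$$

Indeed, the limit exists in $[0,\infty]$ by (O2), and a positive limit would make $\eta'$ non-integrable.

We write $D_j$ for the partial derivative with respect to $\mu_j$.

**LEMMA 3:** (a) A definable subset of $\mathbb R^k$ either contains some $U_\beta$ or is disjoint from some $U_\beta$.

(b) If $b$ is a bounded definable function on some $U_\beta$, there is a modulus $\eta$ such that eventually $b$ is $C^1$ and $|D_jb(\mu)|\le\eta'(\mu_j)$ for all $j$.

(The proof is in Appendix A.)

**2.** Let $f$ be tame and globally $L$-Lipschitz, and suppose that

$$d^kf(0,\xi^1,\dots,\xi^{k-1};\cdot)\ge0.\tag{16}$$

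For $t\in\mathbb R^k$ put $Xt=\sum_{i<k}t_i\xi^i$. Note that $Xt$ does not involve $t_k$. Positive vectors $t$ and $\mu$ will always be related by $t_i=\mu_1\cdots\mu_i$. Equivalently, $\mu_i=t_i/t_{i-1}$ with $t_0=1$. Define

$$B(\mu,\zeta)=\frac{f(Xt+t_k\zeta)-f(Xt)}{t_k}.\tag{17}$$

**LEMMA 4:** There are a gauge $\beta$ and a modulus $\eta$ on $[0,\beta(1)]$ such that the following hold for $\mu\in U_\beta$ and $|\zeta|\le1$.

(a) If $\mu'\in U_\beta$ differs from $\mu$ only in the $j$-th coordinate, then

$$|B(\mu,\zeta)-B(\mu',\zeta)|\le|\eta(\mu_j)-\eta(\mu'_j)|.$$

(b) $B(\mu,\zeta)\ge-\sum_{i=1}^k\eta(\mu_i)$.

(The proof is in Appendix B.)

Fix such $\beta$ and $\eta$. Let $T$ consist of $0$ and all vectors $t$ that correspond to $\mu\in U_\beta$. On $T\setminus\{0\}$ we have $t_i\le t_1=\mu_1\le\mu_i$. Hence a limit of points of $T$ is either $0$ or again corresponds to a point of $U_\beta$. Thus $T$ is compact.

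On the convex set $\{t:0<t_i\le\beta(1)t_{i-1},\ i=1,\dots,k\}$, which contains $T\setminus\{0\}$, put

$$h(t)=2t_k\sum_{i=1}^k\eta(\mu_i).$$

Then

$$\frac{\partial h}{\partial t_j}=\frac{2t_k}{t_j}\big[\mu_j\eta'(\mu_j)-\mu_{j+1}\eta'(\mu_{j+1})\big]\quad(j<k),\qquad
\frac{\partial h}{\partial t_k}=2\sum_{i}\eta(\mu_i)+2\mu_k\eta'(\mu_k).\tag{18}$$

These derivatives are bounded by (15). So $h$ extends to a tame, globally Lipschitz function on $\mathbb R^k$, with $h(0)=0$.

Put $c=L+1$. For $(z,t,a)\in\mathbb R^n\times\mathbb R^k\times\mathbb R$ define the tame function

$$S(z,t,a)=f(Xt+z)-f(Xt)+h(t)+c\,(|z|+|a|-t_k)^++P\operatorname{dist}(t,T),\tag{19}$$

where $P-1$ is a Lipschitz constant, with respect to $t$, for the sum of the first four terms.

**LEMMA 5:** (a) $S\ge0=S(0)$.

(b) If $(0,0,\theta)\in\partial_LS(0)$, then $\theta=0$.

Proof: If $t\notin T$, moving $t$ toward a nearest point of $T$ lowers $S$ at rate at least $1$. If $t\in T$ and $|z|>t_k$, moving $z$ radially toward the ball of radius $t_k$ lowers $S$ at rate at least $c-L=1$.

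(a) By these two observations we may assume that $t\in T$ and $|z|\le t_k$. If $t=0$, then $S=c|a|$. Otherwise Lemma 4(b) gives

$$S\ge t_k\Big[B(\mu,z/t_k)+2\sum_i\eta(\mu_i)\Big]\ge0.$$

(b) Take a sequence of points $(z,t,a)\to0$ and vectors $(w,p,\theta')\in\partial_FS(z,t,a)$ tending to $(0,0,\theta)$. We suppress the index of the sequence. By (2) and the two observations, $t\in T$ and $|z|\le t_k$ from some term on. Choose $\sigma=\pm1$ with $\sigma\theta=|\theta|$.

After passing to a subsequence, either $t=0$ throughout, or $t\neq0$ throughout and the corresponding vectors $\mu$ converge. In the latter event $\mu_1=t_1\to0$. This leaves three cases.

*Case 1: $t=0$.* Then $z=0$. Fix any $\nu\in U_\beta$ and put $t^*=(1,\nu_2,\nu_2\nu_3,\dots,\nu_2\cdots\nu_k)$. For small $s\ge0$ we have $st^*\in T$. Along the ray $(0,st^*,a+\sigma st_k^*)$, the two terms of (19) containing $f$ cancel, the distance vanishes, and the term containing $c$ does not increase. So (2) gives

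$$p\cdot t^*+\sigma\theta't_k^*\le\lim_{s\downarrow0}\frac{h(st^*)}{s}=2t_k^*\sum_{i\ge2}\eta(\nu_i).$$

In the limit, $|\theta|\le2k\,\eta(\nu_k)$. Since $\nu_k$ can be arbitrarily small, $\theta=0$.

*Case 2: $\mu_k\to0$.* Then all $\mu_i\to0$. Increase $t_k$ by $s$ and $a$ by $\sigma s$. Among the $\mu_i$, only $\mu_k$ changes, and it increases. Once $\mu_k<\beta(1)$, the point $t$ therefore stays in $T$ for small $s>0$. The terms containing $f$ are unchanged, and the term containing $c$ does not increase. Hence

$$p_k+\sigma\theta'\le\partial h/\partial t_k.$$

The right side tends to $0$ by (15) and (18), so $\theta=0$.

*Case 3: for some $j<k$, $\mu_j\to0$ while $\mu_{j+1},\dots,\mu_k$ have positive limits.* From some term on, $\mu_j<\beta(\mu_{j+1})$. Multiply $t_j$ by $1+s$, keeping the other coordinates of $(z,t,a)$ fixed. This multiplies $\mu_j$ by $1+s$ and divides $\mu_{j+1}$ by $1+s$. For small $s>0$, making these two changes one after the other keeps $\mu$ in $U_\beta$.

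The number $t_k$, the vector $\zeta=z/t_k$ and the last two terms of (19) are unchanged. Using (2), Lemma 4(a) twice, and (18), we obtain

$$p_j\le\frac{t_k}{t_j}\big[3\mu_j\eta'(\mu_j)-\mu_{j+1}\eta'(\mu_{j+1})\big].$$

The factor $t_k/t_j=\mu_{j+1}\cdots\mu_k$ has a positive limit, and the bracket has a negative limit. This contradicts $p\to0$, so Case 3 does not occur. (QED)

**3.** We come to the main result.

**THEOREM 2:** If $\partial$ is a calculus, then $\partial_If(\bar x)\subset\partial f(\bar x)$ for every tame $f$ and every $\bar x$. Hence $\partial_I$ is the least calculus on tame functions.

Proof: (i) Let $v\in\partial_If(\bar x)$. Choose a tame, globally Lipschitz $\tilde f$ that equals $f(x)-v\cdot x$ near $\bar x$. By (C3) and (C1),

$$\partial\tilde f(\bar x)\subset\partial f(\bar x)+\partial_L(\tilde f-f)(\bar x)=\partial f(\bar x)-v.\tag{20}$$

We may therefore assume that $v=0$ and that $f$ is globally Lipschitz. We also write $\bar x=0$. This is only a matter of notation: in general one substitutes $x-\bar x$ for $x$ in the auxiliary functions, and no invariance of $\partial$ is used. Now (16) holds for suitable directions.

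Put $\tilde S(x,t,a)=S(x-Xt,t,a)$. This invertible linear substitution takes a limiting subgradient $(w,p,\theta)$ to $(w,p-X^{\mathsf T}w,\theta)$. So Lemma 5 holds for $\tilde S$ as well. Define

$$E(x,t,a)=\tilde S(x,t,a)-c|a|=f(x)+R(x,t,a),$$

where

$$R(x,t,a)=c\max\{|x-Xt|-t_k,\ -|a|\}-f(Xt)+h(t)+P\operatorname{dist}(t,T).\tag{21}$$

(ii) By Lemma 5(a), $\tilde S=E+c|a|$ has a minimum at $0$. By (C2), (C3) and (C1), there is a number $\theta$ with

$$(0,0,\theta)\in\partial E(0).\tag{22}$$

(iii) The limiting subdifferential of $-c|a|$ at the origin consists of the two vectors $(0,0,\pm c)$. By (C1) and the sum rule for $\partial_L$,

$$(0,0,\theta)\in\partial_L\tilde S(0)+\{(0,0,c),(0,0,-c)\}.$$

Lemma 5(b) now gives $|\theta|=c$.

(iv) Apply (C3), (C4) and (C1) to (22) and the decomposition $E=f+R$. There is $w\in\partial f(0)$ with $(-w,0,\theta)\in\partial_LR(0)$. By (21),

$$|R(x,t,a)-R(x',t,a')|\le c\max\{|x-x'|,\ |a-a'|\}.$$

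Hence every Fréchet subgradient $(q_x,q_t,q_a)$ of $R$ satisfies $|q_x|+|q_a|\le c$, and so does every limiting subgradient. Thus $|w|+|\theta|\le c$. By (iii), $w=0$. (QED)

**Corollary 1:** $\partial_T$ is the least calculus with closed values.

Proof: Combine Theorem 2 with Lemma 2. (QED)

**Corollary 2:** For every $n$ there is a concave semialgebraic function $f_n$ on $\mathbb R^n$ such that $0\in\partial f_n(0)$ for every calculus, although no derived function of $f_n$ at $0$ of order at most $n$ is nonnegative. Consequently, restricting (4) to derived functions of any fixed bounded order destroys the sum rule.

Proof: Let $A_1=[0,1]$ and

$$A_n=\{(s,p)\in\mathbb R\times\mathbb R^{n-1}:\ \operatorname{dist}(p,A_{n-1})^2\le s\le1\}.$$

These are compact convex semialgebraic sets containing $0$. Put $f_n(x)=\min_{v\in A_n}v\cdot x$.

Since $(|p|^2,p)\in A_n$ for small $p$, a linear function minimized over $A_n$ at $0$ is a nonnegative multiple of $s$. Its minimizing face is $A_n$ or $\{0\}\times A_{n-1}$. By induction, the face $\{0\}$ is reached by $n$ successive minimizations and by no fewer. The discussion preceding (11) and Theorem 2 give the first assertion.

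A restricted operator satisfies (C1), (C2) and (C4), and it omits $0$ for $f_n$ when $n$ is large. So it must violate (C3). (QED)

(Remark: If "tame" is replaced by "locally Lipschitz" in the definition of a calculus, then no least calculus exists. See Appendix C.)

## V. Envelope Rules

**1.** Let $F(x,a)$ and $\varphi(a)$ be tame functions with $\varphi(a)=\min_xF(x,a)$, where $a$ is now a vector of parameters. Let $x(a)$ be any choice of minimum points. The interpretation of multipliers as shadow prices rests on the following inclusion.

**ENVELOPE RULE:**

$$\{0\}\times\partial\varphi(\bar a)\subset\partial F(x(\bar a),\bar a).\tag{23}$$

We call the solution *continuous* if $x(a)\to x(\bar a)$ as $a\to\bar a$. We call it *$\gamma$-calm* if $|x(a)-x(\bar a)|=O(|a-\bar a|^\gamma)$, and *calm* if this holds with $\gamma=1$.

It is known that $\partial_L$ obeys (23) for continuous solutions (see [6] and [9, Chapter 10]). We shall determine how large a calculus must be in order to obey (23).

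**2.** Let $f$ be tame and globally $L$-Lipschitz, and put $c=L+1$. For $r\ge0$ define

$$\Delta_f(u,r)=f(u)-\min_{|x-u|\le r}f(x).$$

Let $\omega$ be a definable, locally Lipschitz, increasing bijection of $[0,\infty)$. For real $\tau,r,s$ put

$$\psi(u,s)=\min_x\,[f(x)+c(|x-u|-s)^+],$$

$$Q(x,u,\tau,r,s)=f(x)+c(|x-u|-s)^+-\psi(u,r)+(\omega(|u|)-\tau)^+,$$

$$\Phi(\tau,r,s)=\min_{x,u}Q=\min_u\,[\psi(u,s)-\psi(u,r)+(\omega(|u|)-\tau)^+].\tag{24}$$

**LEMMA 6:** (a) $Q$ and $\Phi$ are tame, and $\Phi$ is globally Lipschitz. The minimum in (24) is attained, and every minimum point satisfies

$$|x-u|\le|s|,\qquad\omega(|u|)\le2c|s-r|+2|\tau|.\tag{25}$$

(b) $\Phi(\tau,r,s)\ge0$ if $s\le r$. Also $\Phi(\tau,r,s)\le\Delta_f(u,r)$ if $0\le s\le r$ and $\omega(|u|)\le\tau$.

(c) For any calculus, $0\in\partial Q(0)$ implies $0\in\partial f(0)$.

Proof: Since $c>L$, the minimum defining $\psi$ is attained, and only where $|x-u|\le s^+$. Hence $\psi(u,s)=f(u)-\Delta_f(u,s)$ for $s\ge0$. The function $\psi$ is $L$-Lipschitz in $u$, and it is nonincreasing and $c$-Lipschitz in $s$. This gives (b).

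The last bracket in (24) is coercive in $u$ and uniformly Lipschitz in the parameters. Comparing its minimum with its value at $u=0$ gives (25), and (a) follows.

For (c), the axioms give $w\in\partial f(0)$ with $(-w,0,0,0,0)\in\partial_L(Q-f)(0)$. The function $Q-f$ does not increase when $s$ is raised by $\varepsilon$ and $x$ is moved by at most $\varepsilon$. So each of its Fréchet subgradients $q$, and hence each limiting one, satisfies $|q_x|+q_s\le0$. Thus $w=0$. (QED)

**THEOREM 3:** For calculi on tame functions:

(a) $\partial_I$ obeys (23) whenever the map $x(\cdot)$ is tame.

(b) $\partial_T$ is the least calculus that obeys (23) for all calm solutions.

(c) $\partial_L$ is the only calculus that obeys (23) for all continuous solutions.

(d) In the semialgebraic structure, for each fixed $0<\gamma<1$, $\partial_L$ is the only calculus that obeys (23) for all $\gamma$-calm solutions.

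Proof: (i) *The three operators obey the stated rules.* We have $F(x,a)\ge\varphi(a)$, with equality on the range of $J(a)=(x(a),a)$. If $J$ is tame, (3) shows that this relation is inherited by corresponding derived maps of $F$, $\varphi$ and $J$. A linear minorant $v$ of a derived function of $\varphi$ thus gives the linear minorant $(0,v)$ of a derived function of $F$. This proves (a).

The same relation shows that $v\in\partial_F\varphi(a)$ implies $(0,v)\in\partial_FF(x(a),a)$. Passing to limits gives (23) for $\partial_L$ and continuous solutions.

Suppose that the solution is calm, and put $\bar x=x(\bar a)$. Then

$$d\varphi(\bar a;\alpha)\le dF((\bar x,\bar a);(\xi,\alpha))\quad\text{for all }\xi.$$

Equality holds when $\xi$ is a cluster point of $(x(\bar a+\varepsilon\alpha)-\bar x)/\varepsilon$ as $\varepsilon\downarrow0$. Such a point exists and satisfies $|\xi|\le C|\alpha|$ for a fixed $C$. The rule for $\partial_L$, applied to these directional derivatives at $0$, gives (23) for $\partial_T$.

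For the converse assertions we reduce, as in (20), to the vector $0$, the point $0$ and a globally Lipschitz function $f$.

(ii) *Calm solutions.* Let $\partial$ obey (23) for calm solutions, and let $0\in\partial_Tf(0)$. Put $f_1=df(0;\cdot)$. For each $\delta>0$, the function $f_1$ has a Fréchet subgradient of norm less than $\delta$ at some point. By homogeneity there is $\xi_\delta$ with $\Delta_{f_1}(\xi_\delta,1)\le\delta$.

Take $\omega$ to be the identity and put $G=d\Phi(0;\cdot)$. Apply Lemma 6(b) at $\varepsilon(\tau,r,s)$ with $u=\varepsilon r\xi_\delta$, and let $\varepsilon\downarrow0$. This gives

$$0\le G(\tau,r,s)\le\delta r\quad\text{if }0\le s\le r\text{ and }r|\xi_\delta|\le\tau.$$

In particular $G(1,0,0)=0$. Since $\delta$ is arbitrary, $dG((1,0,0);\cdot)$ vanishes on $\{0\le s\le r\}$. Its directional derivative at $(0,2,1)$ is therefore identically zero, and so $0\in\partial_I\Phi(0)$.

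By Theorem 2, $0\in\partial\Phi(0)$. The solutions of (24) are calm by (25), so $0\in\partial Q(0)$. Lemma 6(c) gives $0\in\partial f(0)$, which proves (b).

(iii) *Continuous solutions.* Call a path $u(r)$, defined for small $r>0$, *flat for $f$* if $u(r)\to0$ and $\Delta_f(u(r),r)=o(r)$ as $r\downarrow0$. We need three facts.

First, if $0\in\partial_Lf(0)$, there is a definable flat path. Indeed, for $\delta>0$ there is a point $u$ with $|u|\le\delta$ at which $f$ has a Fréchet subgradient of norm at most $\delta$. At this point $\limsup_{r\downarrow0}\Delta_f(u,r)/r\le\delta$. Hence $\min_u[|u|+\Delta_f(u,r)/r]\to0$, and (O4) provides a definable minimizer.

Second,

$$\text{a flat path with }|u(r)|=O(r)\text{ implies }0\in\partial_If(0).\tag{26}$$

For if $\xi$ is a cluster point of $u(r)/r$, uniform convergence in (1) shows that $\xi$ minimizes $df(0;\cdot)$ on the unit ball about $\xi$. Then (6) applies.

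Third, if $u(r)$ is flat for $f$, then

$$z(r)=\big(\omega(|u(4r)|),\ 4r,\ 2r\big)\quad\text{is flat for }\Phi.\tag{27}$$

For by Lemma 6(b), $\Phi\ge0$ on the ball of radius $r$ about $z(r)$, while $\Phi(z(r))\le\Delta_f(u(4r),4r)$.

Now let $\partial$ obey (23) for continuous solutions, let $0\in\partial_Lf(0)$, and take a definable flat path. By (O2), $r+|u(r)|$ is $C^1$ with derivative at least $1$ on some $(0,\varepsilon]$. Let $\omega$ be its inverse, with $\omega(0)=0$, continued with slope $1$. Then $\omega(|u(r)|)\le r$ for small $r$, so $|z(r)|=O(r)$.

By (26), (27) and Theorem 2, $0\in\partial\Phi(0)$. The solutions of (24) are continuous by (25), so Lemma 6(c) gives $0\in\partial f(0)$. Together with (C1), this proves (c).

(iv) *$\gamma$-calm solutions.* Increasing $\gamma$ weakens the hypothesis, so we may take $\gamma<1$ rational. Let $\omega(r)=r^{1/\gamma}$. By (25) the solutions of (24) are $\gamma$-calm. Hence $0\in\partial\Phi(0)$ implies $0\in\partial f(0)$.

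By its Puiseux expansion, a semialgebraic flat path satisfies $|u(r)|=O(r^p)$ for some $0<p\le1$. By (27), $\Phi$ has such a path with exponent $\min\{1,p/\gamma\}$. Since $\Phi$ is again tame and globally Lipschitz, the construction can be repeated. After finitely many steps the exponent is $1$. Then (26) and Theorem 2 put $0$ in the subdifferential of the last function, and going back through the steps gives $0\in\partial f(0)$. (QED)

In view of examples (12) and (13), the envelope rule fails for $\partial_I$ with some calm solution, and for $\partial_T$ with some continuous solution.

## Appendix

**[A] Proof of Lemma 3:**

Observe first that (a), in a given dimension, implies that a definable function on $U_\beta$ is eventually $C^1$. The set of points near which it is $C^1$ is definable, and by (O3) it meets every set of the form (14).

(a) We use induction on $k$. For $k=1$, a definable set is a finite union of points and intervals, and the assertion follows.

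Let $A\subset\mathbb R^k$ be definable, $k>1$, and write $\mu=(\mu_1,\mu')$. For each $\mu'$, either $A$ or its complement contains $(\mu_1,\mu')$ for all small $\mu_1>0$. By induction, after replacing $A$ by its complement if necessary, the first alternative holds for all $\mu'$ in a set $U'_\beta\subset\mathbb R^{k-1}$ of the form (14). The function

$$e(\mu')=\sup\{e\le1:\ (0,e)\times\{\mu'\}\subset A\}$$

is positive and definable there. After decreasing $\beta$, it is also continuous.

For $r>0$, let $m(r)$ be the minimum of $e$ on the compact set $\{\mu'\in U'_\beta:\mu_2\ge r\}$, with $m(r)=1$ if that set is empty. The function $m$ is positive, nondecreasing and definable, hence continuous on some $(0,\varepsilon]$. Put

$$\tilde\beta(r)=\min\{\beta(r),\ \tfrac12\,r\,m(\min\{r,\varepsilon\})\},\qquad\tilde\beta(0)=0.$$

This is a gauge. On $U_{\tilde\beta}$ we have $\mu_1<m(\mu_2)\le e(\mu')$, so $U_{\tilde\beta}\subset A$.

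(b) Put $b_0=b$, and let $b_i(\mu_{i+1},\dots,\mu_k)$ be the limit of $b_{i-1}$ as $\mu_i\downarrow0$. These limits exist by (O2) and are definable. Fix $j$, write $s=\mu_j$ and $\nu=(\mu_{j+1},\dots,\mu_k)$, and put

$$\Gamma(s,\nu)=|b_{j-1}(s,\nu)-b_j(\nu)|.$$

For fixed $\nu$, this tends to $0$ with $s$.

Insert a new variable $\delta$ and apply (a) in the variables $(s,\delta,\nu)$, in this order. The set $\{\Gamma(s,\nu)<\delta\}$ meets every region (14), so it contains the region of some gauge $\rho$. The inverse $\eta_j=\rho^{-1}$ is a modulus on a small interval. If $(s,\nu)$ lies in the region of $\rho\circ\rho$, then $(s,\eta_j(s),\nu)$ lies in the region of $\rho$. Hence eventually

$$\Gamma(s,\nu)<\eta_j(s).\tag{a1}$$

Suppose that $|D_jb|\le\eta_j'(\mu_j)$ does not hold eventually. By (a), one of the two inequalities $\pm D_jb>\eta_j'(\mu_j)$ holds throughout some $U_\beta$, on which we may also assume (a1). Integration in $\mu_j$ gives

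$$|b(\mu_1,\dots,\mu_{j-1},s,\nu)-b(\mu_1,\dots,\mu_{j-1},s',\nu)|\ge\eta_j(s)-\eta_j(s')$$

whenever $s'<s$ and both points lie in $U_\beta$. Let $\mu_1,\dots,\mu_{j-1},s'$ tend to $0$ in this order. We obtain $\Gamma(s,\nu)\ge\eta_j(s)$, contrary to (a1). Thus $\eta=\sum_j\eta_j$ has the required property. (QED)

**[B] Proof of Lemma 4:**

(a) The function $B$ is definable and locally Lipschitz on $(0,\infty)^k\times\mathbb R^n$. It is $L$-Lipschitz in $\zeta$, and $|B|\le L|\zeta|$. Let $m_j(\mu)$ be the supremum of $|D_jB(\mu,\zeta)|$ over those $\zeta$ with $|\zeta|<2$ for which $B$ is differentiable at $(\mu,\zeta)$. Put $m_j(\mu)=0$ if there are none. This function is finite and definable.

By Lemma 3(a), $m_j$ is eventually zero or eventually positive. In the second case, use (O4) to choose such a vector $\zeta(\mu)$ with $|D_jB(\mu,\zeta(\mu))|\ge m_j(\mu)/2$. Lemma 3(b) applies to the components of $\zeta(\mu)$ and to $b(\mu)=B(\mu,\zeta(\mu))$, all of which are bounded. The ordinary chain rule gives, eventually,

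$$m_j\le2|D_jb|+2L|D_j\zeta|.$$

Adding moduli, we obtain a modulus $\eta$ and a gauge $\beta_0$ such that $\eta$ is defined on $[0,\beta_0(1)]$ and $m_j(\mu)\le\eta'(\mu_j)$ on $U_{\beta_0}$ for all $j$.

By Rademacher's theorem, the locally Lipschitz functions $\eta(\mu_j)\pm B$ have nonnegative $\mu_j$-derivative almost everywhere on $\operatorname{int}U_{\beta_0}\times\{|\zeta|<2\}$. By Fubini's theorem and continuity, they are nondecreasing along every segment in this set parallel to the $\mu_j$-axis. This proves (a) with $\beta=\beta_0/2$.

(b) Fix $\zeta$, and let $B_i$ be obtained from $B_0=B$ by letting $\mu_1,\dots,\mu_i$ tend to $0$ in this order. Passing to these limits in (a) gives

$$|B_{i-1}-B_i|\le\eta(\mu_i).\tag{b1}$$

Write $F_i=d^if(0,\xi^1,\dots,\xi^{i-1};\cdot)$. For $1\le i<k$, repeated use of (1) gives

$$B_i=\frac{F_i(u_i+\lambda_i\zeta)-F_i(u_i)}{\lambda_i},\qquad u_i=\sum_{l=i}^{k-1}(\mu_{i+1}\cdots\mu_l)\,\xi^l,\qquad\lambda_i=\mu_{i+1}\cdots\mu_k,$$

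where an empty product is $1$. Hence $B_k=F_k(\zeta)$, which is nonnegative by (16). Summing (b1) over $i$ proves (b). (QED)

**[C] Proof of the Remark in Section IV:**

Let $\varepsilon=(\varepsilon_i)$ be a positive sequence tending to $0$. For locally Lipschitz $f$, let $\partial^\varepsilon f(x)$ be the union of the sets $\partial_LF(0)$, where $F$ runs over the locally uniform limits of subsequences of $(f(x+\varepsilon_i\,\cdot)-f(x))/\varepsilon_i$.

The proof of (7) gives (C1) for this operator. The Arzelà–Ascoli theorem and the rules for $\partial_L$ give (C2)–(C4).

Now let $r_i=1/i!$, and let $f$ be a Lipschitz function on $\mathbb R$ with $f'=(-1)^i$ on $r_{i+1}<|x|<r_i$. Take $\varepsilon_i=\sqrt{r_ir_{i+1}}$. The terms with even $i$ give a calculus whose value for $f$ at $0$ is $\{1\}$. The terms with odd $i$ give the value $\{-1\}$.

A least calculus would therefore have $\partial f(0)=\emptyset$. This is impossible, because $0\in\partial(f-f)(0)\subset\partial f(0)+\partial(-f)(0)$. (QED)

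## ABSTRACT

We consider locally Lipschitz functions on finite dimensional spaces that are definable in an o-minimal structure. Among the operators contained in the limiting subdifferential that obey Fermat's rule and the sum rule and are not enlarged by idle variables, there is a least one. It consists of the linear minorants of all iterated directional derivatives, and it obeys a chain rule. Within the same class of operators, its closure at each point is the least one that obeys the envelope rule for calm solutions, and the limiting subdifferential is the only one that obeys that rule for continuous solutions. On the class of all locally Lipschitz functions no least operator exists.
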